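\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption (H)}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bh}{\mathbf h}
\newcommand{\ba}{\mathbf a}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\begin{document}

\begin{flushleft}
{\Large\textbf{Stability of Asynchronous Firing in Noisy Two-Dimensional Integrate-and-Fire Networks with Slow Adaptation and Slow Synapses}}
\end{flushleft}
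\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Networks of two-dimensional integrate-and-fire neurons with white noise are usually studied through a first order moment closure, which replaces each neuron's adaptation current by the population mean. Here we determine the nonlinear stability of the asynchronous state of the unreduced population density equation. Adaptation and synapses have rates and jumps of order $\ep$, the noise variance $\sigma^2$ is bounded and at least of order $\ep$, and the voltage is reflected at reset. We work near a nondegenerate mean-field equilibrium that fires tonically if $\sigma\to0$ and satisfies a positivity condition, which is automatic for purely spike-triggered adaptation. We prove an explicit criterion that decides stability for small $\ep$, outside marginal cases. If $\sigma^2\gg\ep$, the network, the closure and the mean-field system agree. If $\sigma^2$ is of order $\ep$, each harmonic of the firing rate contributes a characteristic function, and the closure can get these wrong at leading order. It errs in both directions: it destabilizes the asynchronous state of some uncoupled Izhikevich, adaptive exponential and quartic populations, and it misses a true instability of some excitatory networks.

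\section{Introduction}

A basic question about a large network of neurons is whether it fires asynchronously or develops a collective rhythm. For one-dimensional neurons, population density methods answer this with a characteristic equation \cite{AV,BH}. For neurons with an adaptation variable, the density equation is two-dimensional, diffuses in one direction only, and has a shifted reset condition. Even its steady state is in general not known explicitly.

The usual remedy is the first order moment closure $\av{w|v}=\av w$, also called the adiabatic approximation \cite{NC,NLC,Aug,CC}. Nicola, Ly and Campbell \cite{NLC} used it to reduce noisy networks to a one-dimensional partial differential equation (PDE), and then to two ordinary differential equations. They argued that the closure is accurate when the adaptation jump is small, and they used it to estimate synchrony. They found the stability problem for the full equation out of reach of standard methods, and proposed an approximate $2\times2$ test in its place.

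We solve that stability problem in the limit for which their mean-field system is derived: slow adaptation and slow synapses, with correspondingly small jumps. The result, Theorem~\ref{main}, holds at equilibria satisfying Assumption (H) below and excludes only marginal spectra. It requires $D=\sigma^2\tau_w$ to stay away from zero, where $\tau_w$ is the adaptation time constant. If $D\to\infty$, the $2\times2$ mean-field Jacobian decides stability. If $D$ has a finite limit, there is one further explicit condition for each harmonic of the firing rate.

The same proof gives the criterion for the closure, and for finite $D$ the two criteria differ. This happens although the spread of the adaptation current is only of the order of one jump. There are two reasons. The closure turns a private current into a shared one, which acts as an extra synapse. It also omits the feedback by which each neuron corrects its own spike times.

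Sections \ref{models} and \ref{pde} introduce the networks and their density equations. Section \ref{phase} recalls the mean-field system and gives an exact change of variables. The criterion is stated and proved in section \ref{stab}, and the failures of the closure are exhibited in section \ref{ex}. Earlier work is discussed in section \ref{disc}. The appendices contain the moment and mixing estimates.

\subsection{2-Dimensional Neurons with Slow Adaptation and Slow Synapses}\label{models}

As in \cite{NLC}, consider $n$ neurons with
\[
\dot v_i=F(v_i)-w_i+I+s\,h(v_i)+\sigma\dot B_i,\qquad
\tau_w\dot w_i=W(v_i)-w_i,\qquad
\dot s=-\frac s{\tau_s}+\frac{s_{jump}}n\sum_{i,k}\delta(t-t_{i,k}).
\]
The $B_i$ are independent Brownian motions and the $t_{i,k}$ are spike times. The voltage lies in $V=[v_r,v_p]$ and is reflected at $v_r$. On reaching $v_p$ it is reset to $v_r$, and $w_i$ increases by $w_{jump}$. The functions $F$ and $W$ are Lipschitz on $V$, and $h(v)=g(e_r-v)$. This covers the leaky, Izhikevich, adaptive exponential (AdEx) and quartic models. We set
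\begin{equation}\label{scale}
\tau_w=1/\ep,\qquad w_{jump}=\ep\kappa,\qquad \tau_s=1/(\ep\beta),\qquad s_{jump}=\ep j,\qquad D=\sigma^2/\ep,
\end{equation}
with $\kappa\ge0$ and $\beta,j>0$ fixed. The total synaptic and adaptation currents remain of order one. From now on, time is measured in units of $\tau_w$.

\subsection{The Population Density Equation and Its Closure}\label{pde}

The infinite network is described by a single neuron with spike count $N$ and reflection term $\ell$:
\begin{equation}\label{mkv}
\begin{gathered}
dv=\ep^{-1}\big(F(v)-w+I+s\,h(v)\big)dt+\sqrt D\,dB+d\ell-(v_p-v_r)\,dN,\\
dw=(W(v)-w)\,dt+\ep\kappa\,dN,\qquad ds=-\beta s\,dt+\ep j\,d\E N .
\end{gathered}
\end{equation}
By It\^o's formula, the law of $(v,w)$ is a weak solution of
\[
\ep\,\partial_t\rho=-\partial_v\big[(F-w+I+sh)\rho\big]+\tfrac{\sigma^2}2\partial_v^2\rho-\ep\,\partial_w\big[(W-w)\rho\big],
\]
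with absorption at $(v_p,w)$ and reinjection at $(v_r,w+\ep\kappa)$. This is the equation of \cite{NLC}. We call it \emph{the network}, and by a solution we always mean the law of \eqref{mkv} together with $s$.

\emph{The closure} is obtained by replacing $w$ with $\E w$ in the equation for $v$. The law of $v$ and the pair $(\E w,s)$ then solve the one-dimensional PDE system of \cite{NLC}. Both systems are globally well posed when $\E|w_0|<\infty$ (Appendix A). An \emph{asynchronous state} is a stationary solution.

\section{The Mean-Field System and an Exact Phase Description}\label{phase}

\subsection{Steady state averages and response functions}

Freeze $(w,s)$ and put $G=F-w+I+sh$. For continuous $f$ define
\[
\cT f(v)=\frac2{\sigma^2}\int_{v_r}^vf(u)\exp\Big(-\frac2{\sigma^2}\int_u^vG\Big)du,\qquad
\frac1\nu=\int_V\cT1,\qquad \av f=\nu\int_V\cT f .
\]
Thus $\frac{\sigma^2}2(\cT f)'+G\,\cT f=f$ and $\cT f(v_r)=0$. By Fubini's theorem, $\nu$ is the steady firing rate of \cite{NLC}, and $\av\cdot$ is the average against their steady voltage density.

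Suppose that $G>0$ on $V$. Then $0\le\cT G\le1$, so $|\cT f|\le\max|f/G|$, and the steady density is at most $\nu/\min G$. As $\sigma\to0$, $\cT f\to f/G$ locally uniformly on $(v_r,v_p]$. We therefore set $\cT f=f/G$ when $\sigma=0$.

The mean-field system is
\begin{equation}\label{mf}
\dot w=\av W-w+\kappa\nu,\qquad \dot s=-\beta s+j\nu .
\end{equation}
At an equilibrium $(\bar w,\bar s)$ define
\[
Z=\nu\cT1,\qquad A=\cT(\bar w-W),\qquad \Theta(v)=\int_{v_r}^vZ,\qquad \Psi(v)=\int_{v_r}^vA,\qquad
\ba=\binom A{jZ},\qquad \Lambda=\begin{pmatrix}1&0\\0&\beta\end{pmatrix}.
\]
Then $\Theta(v_p)=1$ and $\Psi(v_p)=\kappa$. The strictly increasing function $\Theta$ is the mean-return-time phase of \cite{SP,CLT}, and $Z$ is its response curve.

Let a tilde mark quantities computed at another point $(w,s)$. Then $\cT f=\tilde\cT\big(f+(\tilde G-G)\cT f\big)$. Integrate this over $V$ with $f=\bar w-W$ and with $f=\nu$. The result is that the vector field \eqref{mf} equals $-\Lambda(w-\bar w,s-\bar s)^T$ plus the tilde average of $(\tilde G-G)\ba$. Its Jacobian at the equilibrium is therefore
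\begin{equation}\label{jac}
\mathsf J=-\Lambda+\big\langle\ba\,(-1,\ h)\big\rangle .
\end{equation}

\begin{assumption}
For some $\sigma_0\ge0$, system \eqref{mf} has an equilibrium with $\det\mathsf J\ne0$ and $\min_V(1+A)>0$. If $\sigma_0=0$, then $G>0$ on $V$ at this equilibrium.
\end{assumption}

For purely spike-triggered adaptation ($W\equiv0$) we have $A=\kappa Z\ge0$, so positivity is automatic. In general,
\[
1+A=(1-\cT G)+\cT(G+\bar w-W).
\]
This is positive whenever $F+I+\bar sh>W$ on $V$, that is, whenever the $v$-nullcline lies above the $w$-nullcline. For $\sigma_0=0$ the two conditions are equivalent.

Throughout, we take limits along a sequence with
\begin{equation}\label{lim}
\ep\to0,\qquad \sigma\to\sigma_0,\qquad D\to D_0\in(0,\infty].
\end{equation}
Note that $D_0<\infty$ forces $\sigma_0=0$. The equilibrium in (H) has nonzero local degree, so we may fix equilibria $(\bar w_\sigma,\bar s_\sigma)$ converging to it. The associated $Z$ and $A$ are uniformly bounded and converge locally uniformly on $(v_r,v_p]$. Averages of their products converge too. Moreover, $1+A$ has a uniform positive lower bound. When $\sigma_0=0$, this follows from the last display, which gives $1+A\ge\min\{1,\min(G+\bar w-W)/G\}$.

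In stochastic equations these functions are evaluated at $\sigma$, and in limiting formulas at $\sigma_0$. The constants $c,C>0$ do not depend on $\ep$.

\subsection{An exact change of variables}

Put
\[
y=\frac{w-\bar w_\sigma}{\sigma\sqrt\ep},\qquad \bz=\Big(\E y,\ \frac{s-\bar s_\sigma}{\sigma\sqrt\ep}\Big)^T .
\]
Give the neuron a private synaptic variable $\xi$, with initial mean $z_2(0)$. Then $\bz=\E\bx$, where $\bx=(y,\xi)^T$ and
\begin{equation}\label{xeq}
d\bx=-\Lambda\bx\,dt+D^{-1/2}\left[\binom{W(v)-\bar w_\sigma}{-j\nu}\frac{dt}\ep+\binom\kappa j dN\right].
\end{equation}
Let $\chi=1$ for the network and $\chi=0$ for the closure, and put $\bh=(\chi-1,\ h)^T$. In both cases
\begin{equation}\label{veq}
dv=\ep^{-1}G(v)\,dt+\sqrt D\,dU+d\ell-(v_p-v_r)\,dN,\qquad dU=\big(-\chi y+\bh(v)\cdot\bz\big)dt+dB .
\end{equation}
We also study \eqref{xeq}--\eqref{veq} with $\bz$ a prescribed \emph{input}, dropping the constraint $\bz=\E\bx$.

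For $\Phi(v)=\int_{v_r}^v\cT f$, the reflection term drops out of It\^o's formula because $\Phi'(v_r)=0$. Hence
\begin{equation}\label{ito}
d\Phi(v)=\ep^{-1}f(v)\,dt+\sqrt D\,\cT f(v)\,dU-\nu^{-1}\av f\,dN .
\end{equation}
Define the phase and the corrected slow variables by
\[
\theta=N+\Theta(v),\qquad \bX=\binom\eta\zeta=\bx+D^{-1/2}\binom{\Psi(v)}{j\Theta(v)} .
\]
By \eqref{ito}, these processes are continuous and satisfy exactly
\begin{equation}\label{exact}
d\theta=\ep^{-1}\nu\,dt+\sqrt D\,Z(v)\,dU,\qquad d\bX=-\Lambda\bx\,dt+\ba(v)\,dU .
\end{equation}
If $\av f=0$, then \eqref{ito} also gives the averaging identity
\begin{equation}\label{avg}
\int_0^tf(v)\,dr=\ep\big(\Phi(v_t)-\Phi(v_0)\big)-\sigma\sqrt\ep\int_0^t\cT f(v)\,dU .
\end{equation}

\section{Stability Analysis and Transition to Synchrony}\label{stab}

Let $\mu_t$ be the law of $(v,y)$, and let $(\mu_*,\bz_*)$ be an asynchronous state. We measure the distance to it by
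\[
\delta(t)=\int(1+|y|)\,d|\mu_t-\mu_*|+|\bz(t)-\bz_*| .
\]
The state is \emph{exponentially stable} if there are $c,C,\omega>0$ such that $\delta(0)\le c$ implies, for all $t\ge0$,
\[
\delta(t)\le C\delta(0),\qquad |\bz(t)-\bz_*|+|\mu_tf-\mu_*f|\le Ce^{-\omega t}\delta(0).
\]
Here $f(v,y)$ ranges over Borel functions with $|f|\le1$ that are $1$-Lipschitz in $y$. In particular, the voltage distribution converges in total variation. The state is \emph{unstable} if some solution on $(-\infty,0]$ with nonconstant $\bz$ has $\delta(t)\to0$ as $t\to-\infty$. For the closure, $\mu_t$ is the law of $v$ alone, and $y$ is omitted from the weight and from $f$.

The criterion involves
\[
\gamma=1+\chi\av A,\qquad m(t)=\chi\av Z\frac{1-e^{-\gamma t}}\gamma,\qquad \cZ_t=Z-m(t)A,\qquad
\cV(t)=\int_0^t\av{\cZ_r^2}\,dr+\frac{\av{A^2}}{2\gamma}m(t)^2 .
\]
One may read $\cZ_t$ as the phase shift that remains a time $t$ after a kick, and $D\cV(t)$ as the variance of a phase increment. The average $\av{\cZ_t}$ lies between $\av Z$ and $\av Z/\gamma$, so $\av{\cZ_t^2}\ge c$ and $\cV(t)\ge ct$.

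When $D_0<\infty$, define for the network ($\chi=1$) and each integer $k\ne0$
\begin{equation}\label{Delta}
\Delta_k(\lambda)=1-j\int_0^\infty e^{-\lambda t-2\pi^2k^2D_0\cV(t)}\big\langle h\,\cZ_t\,e^{2\pi ik\Theta}\big\rangle\,dt,\qquad\re\lambda\ge0 .
\end{equation}
For the closure define
\begin{equation}\label{lamcl}
\lambda_k^{cl}=\big\langle(jh-\kappa_k)Ze^{2\pi ik\Theta}\big\rangle-2\pi^2k^2D_0\av{Z^2},\qquad
\kappa_k=\kappa+\nu^{-1}\big\langle We^{-2\pi ik\Theta}\big\rangle .
\end{equation}
These are explicit quadratures, since here $Z=\nu/G$, $A=(\bar w-W)/G$ and $\av f=\int_Vf\,d\Theta$.

\begin{theorem}\label{main}
Assume \eqref{scale}, (H) and \eqref{lim}. Let $\Sigma$ consist of the eigenvalues of $\mathsf J$ and, if $D_0<\infty$, the zeros of all the $\Delta_k$ with $k\ge1$. For each sufficiently large $R$, the following hold once $\ep$ is small enough.
\begin{enumerate}
\item[(a)] The network has exactly one asynchronous state with $|\bz_*|\le R$. In this state $\|w-\bar w_\sigma\|_{L^2}\le C\sigma\sqrt\ep$.
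\item[(b)] If $\Sigma\subset\{\re\lambda<0\}$, this state is exponentially stable, with constants independent of $\ep$.
\item[(c)] If $\Sigma$ meets $\{\re\lambda>0\}$, this state is unstable.
\end{enumerate}
The same holds for the closure, with the numbers $\lambda_k^{cl}$ in place of the zeros of $\Delta_k$.
\end{theorem}

We treat both values of $\chi$ together. We first reduce stability to a property of a response kernel, and then compute that kernel.

\subsection{Reduction to a Volterra equation}\label{volt}

Fix a constant input $\bz_*$ with $|\bz_*|\le R$, and let $P_t$ be the semigroup of $(v,\bx)$. Let $\mathcal C$ be the class of Borel functions $f(v,\bx)$ that are $1$-Lipschitz in $\bx$ and satisfy $|f|\le1+|\bx|$. The next lemma is proved in Appendices A and B.

\begin{lemma}\label{mix}
From any starting point, $\E|\bx_t|^4\le Ce^{-ct}|\bx_0|^4+C$. There is a unique invariant law $\Pi$, and $\Pi|\bx|^4\le C$. For some $\omega_0\in(0,\frac12\min(1,\beta)]$ independent of $\ep$,
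\[
|P_tf(v,\bx)-\Pi f|\le Ce^{-2\omega_0t}(1+|\bx|)\qquad(f\in\mathcal C).
\]
\end{lemma}

For a deterministic perturbation $\bu$ of the input, write
\[
H_t(\bu)=\int_0^t\bh(v)\cdot\bu\,dB,\qquad \|\bu\|_t^2=\int_0^t|\bu|^2,\qquad [\bu]_t^2=\int_0^te^{-2\omega_0(t-r)}|\bu(r)|^2dr .
\]
By Girsanov's theorem, the law with input $\bz_*+\bu$ has density $L_t$, where $dL=L\,dH$ and $L_0=1$. We denote its expectation by $\E^\bu$. If $\|\bu\|_t\le1$, then $\|L_r-1\|_2\le C\|\bu\|_t$ for $r\le t$.

Start from a point $(v_0,\bx_0)$ and let $f\in\mathcal C$. Martingale representation gives
\[
f_t:=f(v_t,\bx_t)=P_tf(v_0,\bx_0)+\int_0^t\psi_r\,dB_r .
\]
Now $\E\int_0^r\psi^2$ is the variance of $P_{t-r}f$ evaluated at the state at time $r$. By Lemma \ref{mix} it is at most $Ce^{-4\omega_0(t-r)}(1+|\bx_0|)^2$. Summing over unit intervals and using the Cauchy--Schwarz inequality,
\[
\int_0^t\|\psi_r\|_2\,|\bu(r)|\,dr\le C(1+|\bx_0|)[\bu]_t .
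\]
The It\^o isometry gives $\E^\bu f_t=P_tf+\int_0^t\E[L\psi\,\bh(v)]\cdot\bu\,dr$. Without the factor $L$, this integral is $\E[f_tH_t(\bu)]$. Thus, for $\|\bu\|_t\le1$,
\begin{equation}\label{expand}
\begin{aligned}
\big|\E[f_tH_t(\bu)]\big|&\le C(1+|\bx_0|)\,[\bu]_t,\\
\big|\E^\bu f_t-P_tf-\E[f_tH_t(\bu)]\big|&\le C(1+|\bx_0|)\,\|\bu\|_t\,[\bu]_t .
\end{aligned}
\end{equation}
By stationarity and the first bound, there is a $2\times2$ matrix function $K$ with
\begin{equation}\label{K}
\E_\Pi[\bx_tH_t(\bu)]=\int_0^tK(t-r)\bu(r)\,dr=(K*\bu)(t),\qquad\int_0^\infty e^{2\omega_0t}|K(t)|^2dt\le C .
\end{equation}
Write $\hat K$ for its Laplace transform.

\begin{proposition}\label{lin}
Suppose that $\bz_*=\Pi(\bx)$, so that $\Pi$ defines an asynchronous state.
\begin{enumerate}
\item[(a)] If $(\Id-\hat K)^{-1}$ is bounded on $\re\lambda\ge-\omega$ for some $\omega\in(0,\omega_0)$, the state is exponentially stable. The constants depend on $\ep$ only through $\omega$ and this bound.
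\item[(b)] If $\det(\Id-\hat K)$ has a zero with positive real part, the state is unstable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a solution with $\delta_0=\delta(0)\le1$, and put $\bu=\bz-\bz_*$. Call a component of $\bx$ passive if it does not occur in $dU$. Thus $\xi$ is passive, and so is $y$ when $\chi=0$. The initial value of a passive component enters only through the additive term $e^{-\Lambda t}\bx_0$ in $\bx_t$. We may therefore start passive components from zero, in both the given and the stationary solution, at a cost of $C\delta_0e^{-2\omega_0t}$ in $\bu(t)$.

Integrate the second bound in \eqref{expand} against $\mu_0$. Integrate the first bound, and that of Lemma \ref{mix}, against $|\mu_0-\mu_*|$. As long as $\|\bu\|_t\le1$, this gives
\begin{equation}\label{vol}
|\bu(t)-(K*\bu)(t)|\le C\delta_0e^{-2\omega_0t}+C(\delta_0+\|\bu\|_t)[\bu]_t .
\end{equation}
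By the Paley--Wiener and Plancherel theorems, $\Id-K*$ has a bounded causal inverse on $L^2(e^{2\omega t}dt)$. Put $\mathcal N(t)=\|e^{\omega r}\bu\|_{L^2(0,t)}$. Since $\omega<\omega_0$, we have $\|e^{\omega r}[\bu]_r\|_{L^2(0,t)}\le C\mathcal N(t)$. Hence
\[
\mathcal N\le C\delta_0+C(\delta_0+\mathcal N)\mathcal N\qquad\text{as long as }\mathcal N\le1 .
\]
The function $\mathcal N$ is continuous and starts at zero. For small $\delta_0$ it follows that $\mathcal N\le C\delta_0$ for all time, so $[\bu]_t\le C\delta_0e^{-\omega t}$. The decay of $\bu$ now follows from \eqref{vol}. That of $\mu_tf-\mu_*f$ follows from \eqref{expand} and Lemma \ref{mix}. Finally, $\delta(t)\le C\delta_0$ follows from the moment bound and $\|L_t-1\|_2\le C\delta_0$.

(b) Since $\hat K\to0$ at infinity in the right half-plane, there is a zero $\lambda$ of maximal real part $\lambda_*>0$. Choose a null vector $\mathbf e$ of $\Id-\hat K(\lambda)$, real if $\lambda$ is real. Run the stationary process on $(-\infty,0]$, and start all time integrals at $-\infty$. Then $\bu_0=\varrho\re(e^{\lambda t}\mathbf e)$ solves $\bu_0=K*\bu_0$ for each $\varrho>0$.

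The measure with density $L_0(\bu)$ solves the nonlinear system if
\[
\bu=K*\bu+Q(\bu),\qquad Q(\bu)(t)=\E\big[\bx_t\big(L_t(\bu)-1-H_t(\bu)\big)\big].
\]
For $\|\bu\|_0,\|\bu'\|_0\le1$, Gronwall's inequality gives $\|L_t(\bu)-L_t(\bu')\|_2\le C\|\bu-\bu'\|_t$. Since $L-1-H=\int(L-1)\,dH$, we obtain
\[
|Q(\bu)-Q(\bu')|(t)\le C(\|\bu\|_t+\|\bu'\|_t)\|\bu-\bu'\|_t,\qquad Q(0)=0 .
\]
By maximality of $\lambda_*$, the operator $\Id-K*$ has a bounded causal inverse on $\mathcal H=L^2((-\infty,0],e^{-3\lambda_*t}dt)$. Elements of $\mathcal H$ satisfy $\|\mathbf p\|_t\le e^{3\lambda_*t/2}\|\mathbf p\|_{\mathcal H}$. On the ball of radius $\varrho$ in $\mathcal H$, the map
\[
\mathbf p\mapsto(\Id-K*)^{-1}Q(\bu_0+\mathbf p)
\]
therefore has values of norm $O(\varrho^2)$ and Lipschitz constant $O(\varrho)$. For small $\varrho$ it has a fixed point $\mathbf p$. The solution $\bu=\bu_0+\mathbf p$ is nonzero because $\bu_0\notin\mathcal H$. It satisfies $\delta(t)\le C\|L_t-1\|_2\to0$ as $t\to-\infty$.
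\end{proof}

Lemma \ref{mix} and Proposition \ref{lin} do not use the smallness of $\ep$. They hold at any fixed parameters with $\sigma>0$ for which \eqref{mf} has an equilibrium with $\min(1+A)>0$.

\subsection{The response kernel in the slow limit}

Let $\Omega=\E_\Pi N_1$ be the stationary firing rate. By \eqref{exact}, $\Omega=\ep^{-1}(\nu+o(1))\to\infty$. Let $\mathsf M=\Lambda+\chi\av\ba(1,0)$, a triangular matrix with eigenvalues $\gamma,\beta>0$. Define
\[
K_0(t)=e^{-\mathsf Mt}\av{\ba\bh^T},\qquad
K_k(t)=e^{-2\pi^2k^2D_0\cV(t)}\binom{\kappa_k}j\big\langle\cZ_t\,e^{2\pi ik\Theta}\,\bh^T\big\rangle\quad(k\ne0).
\]
If $D_0=\infty$, set $K_k=0$ for $k\neq0$ instead. In all cases $|K_k(t)|\le Ce^{-c(1+k^2)t}$.

\begin{lemma}\label{ker}
For some $\omega_1\in(0,\omega_0)$, uniformly over constant inputs with $|\bz_*|\le R$,
\[
\int_0^\infty e^{\omega_1t}\Big|K(t)-\sum_{k\in\mathbb Z}K_k(t)e^{2\pi ik\Omega t}\Big|\,dt\longrightarrow0 .
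\]
\end{lemma}

\begin{proof}
We allow the input to vary along the sequence, which gives the uniformity. Consider the stationary process on a fixed interval $[0,T]$. Write $\approx$ when a difference tends to zero in $L^2$, uniformly in time. By \eqref{K} and duality in $\bu$, an $L^2$ approximation of $\bx_T$ gives an $L^2(0,T)$ approximation of $K$.

\emph{Step 1: averaging.} Let $f$ range over a uniformly bounded family of continuous functions. By \eqref{avg} and the fourth moment bound, $S_t=\int_0^t(f(v)-\av f)\,dr$ is $O(\sqrt\ep)$ in $L^4$. In particular $\Pi f-\av f\to0$. Integration by parts gives $\int_0^tY\,dS\approx0$ when $Y$ is $\eta$ or a smooth deterministic function.

We may thus replace each function of $v$ in the drifts of \eqref{exact} by its average, after writing $\bx$ in terms of $\bX$ and $v$. Put $\bX^\circ=\bX-\Pi\bX$, with first component $\eta^\circ$. Subtracting expectations gives
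\begin{align}
\bX^\circ_t&\approx\bX^\circ_0-\int_0^t\mathsf M\bX^\circ\,dr+\int_0^t\ba\,dB,\label{Xa}\\
\theta_t&\approx\theta_0+\Omega t+\sqrt D\int_0^t\big(-\chi\av Z\eta^\circ\,dr+Z\,dB\big)\qquad\text{if }D_0<\infty.\label{tha}
\end{align}
Hence $\bX_T^\circ\approx e^{-\mathsf MT}\bX_0^\circ+\int_0^Te^{-\mathsf M(T-r)}\ba\,dB$. By the It\^o isometry, $\bX_T$ contributes $K_0+o(1)$ to $K$. If $D_0=\infty$, then $\bx-\bX\to0$ uniformly and there is no other contribution. In Steps 2 and 3 we assume $D_0<\infty$.

\emph{Step 2: the stationary law.} Since $m'+\gamma m=\chi\av Z$, equations \eqref{Xa} and \eqref{tha} give
\begin{equation}\label{Xi}
\Xi_r:=\theta_r+\Omega(T-r)-\sqrt D\,m(T-r)\eta^\circ_r\approx\Xi_0+\sqrt D\int_0^r\cZ_{T-r'}(v)\,dB_{r'} .
\end{equation}
Note that $\Xi_T=\theta_T$. Fix $k\in\mathbb Z$ and $p\in\mathbb R$, and put $q=2\pi k\sqrt D$. Up to a vanishing error, $2\pi k\theta_T+p\eta_T^\circ$ equals $2\pi k\Xi_0+pe^{-\gamma T}\eta^\circ_0+M_T$. Here $M$ is the martingale with bounded integrand $q\cZ_{T-r}+pe^{-\gamma(T-r)}A$.

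With $[M]$ the quadratic variation, $\exp(iM+[M]/2)$ is a bounded martingale. By Step 1, $[M]_T$ is asymptotically deterministic. Therefore
\[
\Pi e^{2\pi ik\Theta+ip\eta^\circ}=\E\big[e^{2\pi ik\Xi_0+ipe^{-\gamma T}\eta^\circ_0}\big]\exp\Big(-\frac12\int_0^T\av{(q\cZ_t+pe^{-\gamma t}A)^2}\,dt\Big)+o(1).
\]
Let $\ep\to0$ and then $T\to\infty$. The limit is $0$ if $k\ne0$, because $\av{\cZ_t^2}\ge c$. It is $\exp(-p^2\av{A^2}/(4\gamma))$ if $k=0$. So under $\Pi$, the variables $\Theta(v)$ and $\eta^\circ$ are asymptotically independent. The first is asymptotically uniform on $[0,1]$, and the second is asymptotically centered normal with variance $\av{A^2}/(2\gamma)$.

\emph{Step 3: the harmonics.} Take $p=0$ and define the bounded martingale
\[
\mathcal E_r=\exp\Big(2\pi ik\Xi_0+iM_r+\frac12[M]_r-\frac{q^2}2\int_0^T\av{\cZ_t^2}\,dt\Big).
\]
By \eqref{Xi} and Step 1,
\[
\mathcal E_r\approx\exp\Big(2\pi ik\Xi_r-\frac{q^2}2\int_0^{T-r}\av{\cZ_t^2}\,dt\Big).
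\]
In particular $\mathcal E_T\approx e^{2\pi ik\Theta(v_T)}$. Since $d\mathcal E=iq\,\mathcal E\,\cZ_{T-r}(v)\,dB$,
\[
\E[\mathcal E_TH_T(\bu)]=iq\int_0^T\E\big[\mathcal E\,\cZ_{T-r}(v)\,\bh(v)\big]\cdot\bu\,dr ,
\]
where the processes in the integrand are evaluated at time $r$. With $t=T-r$, Step 2 shows that the expectation in the integrand equals
\[
e^{2\pi ik\Omega t-q^2\cV(t)/2}\big\langle\cZ_t\,e^{2\pi ik\Theta}\,\bh\big\rangle+o(1),
\]
with a uniformly bounded error.

At $\sigma=0$ we have $d\Psi/d\Theta=(\bar w-W)/\nu$. Integration by parts shows that $-(\Psi,j\Theta)^T$, as a function of $\Theta$, has Fourier coefficients $(\kappa_k,j)^T/(2\pi ik)$ for $k\ne0$. The $k$th Fourier term of $\bx_T-\bX_T$ therefore contributes $K_k(t)e^{2\pi ik\Omega t}+o(1)$ to $K$. The constant term contributes nothing. By Step 2, the $L^2(\Pi)$ error of a partial Fourier sum converges to its $L^2(0,1)$ error. Hence
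\[
\lim_{n\to\infty}\limsup_{\ep\to0}\Big\|K-\sum_{|k|\le n}K_ke^{2\pi ik\Omega t}\Big\|_{L^2(0,T)}=0 .
\]
For small $\omega_1$, the bounds \eqref{K} and $|K_k(t)|\le Ce^{-c(1+k^2)t}$ control the contributions of large $t$ and large $|k|$, uniformly in $\ep$. This proves the lemma for both finite and infinite $D_0$.
\end{proof}

\subsection{Proof of the stability criterion}

For $\re\lambda\ge-\omega_1$, let $k$ be an integer nearest to $\operatorname{Im}\lambda/(2\pi\Omega)$. Then, uniformly in $\lambda$ and in the input,
\begin{equation}\label{strip}
\hat K(\lambda)=\hat K_k(\lambda-2\pi ik\Omega)+o(1).
\end{equation}
Indeed, every other term in Lemma \ref{ker} is evaluated at an imaginary part of size at least $\pi\Omega$. The sum of these terms tends to zero by the Riemann--Lebesgue lemma and the bound $|\hat K_l|\le C/(1+l^2)$.

By \eqref{jac},
\[
\det(\Id-\hat K_0(\lambda))=\frac{\det(\lambda-\mathsf J)}{\det(\lambda+\mathsf M)} .
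\]
For $k\ne0$, the matrix $\hat K_k$ has rank at most one, so $\det(\Id-\hat K_k)=1-\operatorname{tr}\hat K_k$. If $D_0<\infty$, this equals $\Delta_k(\lambda)$ for the network. For the closure it equals $(\lambda-\lambda_k^{cl})/(\lambda+2\pi^2k^2D_0\av{Z^2})$. Negative $k$ give the complex conjugate zeros.

\emph{Part (a).} By Lemma \ref{mix}, asynchronous states correspond to fixed points of $\Gamma(\bz)=\Pi_\bz(\bx)$, where $\Pi_\bz$ is the invariant law for the input $\bz$. Start from $\Pi_\bz$ and apply \eqref{expand} with a small constant $\bu$ and $t=1/|\bu|$. Together with Lemma \ref{mix}, this gives
\[
\Gamma(\bz+\bu)=\Gamma(\bz)+\hat K(0)\bu+O(|\bu|^{3/2}).
\]
By \eqref{strip}, $\Gamma'\to\hat K_0(0)$ uniformly on $|\bz|\le R$. The matrix $\Id-\hat K_0(0)$ is invertible because $\det\mathsf J\ne0$. For small $\ep$, the map
\[
\bz\mapsto\bz-(\Id-\hat K_0(0))^{-1}(\bz-\Gamma(\bz))
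\]
therefore has Lipschitz constant at most $1/2$ on this ball. Its value at $0$ is bounded independently of $\ep$ and $R$. For large $R$ it is a contraction of the ball into itself. The bound on $w$ follows from Lemma \ref{mix}.

\emph{Part (b).} The matrices $\hat K_k(\lambda)$ are small except for finitely many $k$ and bounded $\lambda$. By compactness, there is an $\omega\in(0,\omega_1)$ such that all the $\det(\Id-\hat K_k)$ are uniformly bounded away from zero on $\re\lambda\ge-\omega$. By \eqref{strip}, $(\Id-\hat K)^{-1}$ is bounded there, uniformly for small $\ep$. Proposition \ref{lin}(a) applies.

\emph{Part (c).} Let $\lambda$ be a zero of $\det(\Id-\hat K_k)$ with $\re\lambda>0$. By \eqref{strip} and Hurwitz's theorem, $\det(\Id-\hat K)$ vanishes at a point $\lambda+2\pi ik\Omega+o(1)$. Proposition \ref{lin}(b) applies. \qed

\medskip
An instability with $k=0$ evolves on the adaptation time scale. One with $k\ge1$ oscillates at about $k$ times the firing rate, and so concerns the synchrony of spikes.

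\subsection{Examples in which the closure fails}\label{ex}

In this section $W\equiv0$, $\kappa>0$ and $D_0<\infty$, and we write $\gamma=1+\kappa\av Z$. Put
\[
c_k=j\big\langle hZe^{2\pi ik\Theta}\big\rangle,\qquad d_k=2\pi^2k^2D_0\av{Z^2}.
\]
Since $A=\kappa Z$, the network has $\cZ_t=\mathcal R(t)Z$ and $\cV(t)=\av{Z^2}\mathcal S(t)$, where
\[
\mathcal R(t)=\gamma^{-1}+(1-\gamma^{-1})e^{-\gamma t},\qquad
\mathcal S(t)=\frac t{\gamma^2}+(1-\gamma^{-2})\frac{1-e^{-\gamma t}}\gamma .
\]
The two criteria become
\begin{equation}\label{two}
\Delta_k=1-c_k\cM_k,\qquad\cM_k(\lambda)=\int_0^\infty\mathcal R\,e^{-d_k\mathcal S-\lambda t}dt,\qquad
\lambda_k^{cl}=c_k-\kappa\big\langle Ze^{2\pi ik\Theta}\big\rangle-d_k .
\end{equation}
The closure thus adds a coupling term proportional to $\kappa$, and it replaces $\cM_k$ by $1/(\lambda+d_k)$.

\begin{proposition}\label{disp}
In the setting of this section, the following hold for each $k\geq 1$.
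\begin{enumerate}
\item[(i)] If $\re c_k\le d_k/\gamma$, then $\Delta_k$ has no zero with $\re\lambda\ge0$.
\item[(ii)] If $c_k$ is real and positive, there is a threshold $d^*\in(c_k,\gamma c_k)$. The function $\Delta_k$ has a positive zero when $d_k<d^*$, and no zero with $\re\lambda\ge0$ when $d_k>d^*$.
\item[(iii)] If $c_k\ne0$ and $\re(1/c_k)\ge(\gamma-1)/\gamma^2$, then $\Delta_k$ has a zero with $\re\lambda>0$ for all small $D_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding in powers of $e^{-\gamma t}$ gives $\cM_k(\lambda)=\sum_{n\ge0}p_n/(\lambda+x_n)$, with $p_n>0$ and $x_n=d_k/\gamma^2+n\gamma$. For $\re\lambda\ge0$, the $n$th term lies in the closed disc with diameter $[0,p_n/x_n]$. Hence $\cM_k(\lambda)$ lies in the disc with diameter $[0,\cM_k(0)]$. A zero of $\Delta_k$ therefore forces $\re c_k\ge1/\cM_k(0)$.

Since $\mathcal S'<\mathcal R<\gamma\mathcal S'$ for $t>0$, we have $1/d_k<\cM_k(0)<\gamma/d_k$. This proves (i). It also proves (ii), because $\cM_k(0)$ decreases strictly in $d_k$, and $c_k\cM_k(0)>1$ gives a positive zero by continuity.

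As $D_0\to0$, $\cM_k(\lambda)\to(\lambda+1)/(\lambda(\lambda+\gamma))$ locally uniformly on $\re\lambda>0$. Consider the quadratic equation $\lambda(\lambda+\gamma)=c_k(\lambda+1)$. Zero is not a root. A root $i\varpi\ne0$ would require $\re(1/c_k)=(\gamma-1)/(\gamma^2+\varpi^2)$. So no root crosses the imaginary axis as $1/c_k$ ranges over the half-plane in (iii). For real $c_k>0$ there is a positive root. Hurwitz's theorem now gives (iii).
\end{proof}

In the next statement, stability and instability refer to sufficiently small $\ep$, as in Theorem \ref{main}.

\begin{corollary}\label{fail}
In the setting of this section, assume (H), $F\in C^2$, and that both eigenvalues of $\mathsf J$ have negative real part.
\begin{enumerate}
\item[(a)] Suppose that $g=0$ and that $G'/G$ is larger at $v_p$ than at $v_r$. Then the asynchronous state of the network is exponentially stable for every $D_0$. That of the closure is unstable for all small $D_0$.
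\item[(b)] Suppose that $(\kappa-jh)G'/G$ is nonincreasing and that some $c_k$ satisfies the hypothesis of Proposition \ref{disp}(iii). Then the asynchronous state of the closure is exponentially stable for every $D_0$. That of the network is unstable for all small $D_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a real affine function $f$ we have $d(fZ)/d\Theta=f'-fG'/G$. Two integrations by parts give
\begin{equation}\label{cos}
\re\big\langle fZe^{2\pi ik\Theta}\big\rangle=-\frac1{(2\pi k)^2}\int_V(fG'/G)'\,(1-\cos2\pi k\Theta)\,dv .
\end{equation}
With $f=jh-\kappa$, the left side is $\re\lambda_k^{cl}+d_k$. In case (a) it is positive for large $k$, by the Riemann--Lebesgue lemma. Fixing such a $k$ and taking $D_0$ small gives $\re\lambda_k^{cl}>0$, whereas $\Delta_l\equiv1$ for all $l$. In case (b) it is nonpositive for every $k$, whereas Proposition \ref{disp}(iii) applies to the network. Theorem \ref{main} concludes both cases.
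\end{proof}

Both cases occur in the standard models. Let $g=0$ and $I>-\min_VF$. The function $\kappa\nu-w$ decreases in $w$. It is positive at $w=0$ and negative near $w=I+\min_VF$, where $\nu\to0$. So there is an equilibrium with $G>0$, and its Jacobian has eigenvalues $-\gamma$ and $-\beta$. It persists as a stable equilibrium for small $g$.

\emph{Izhikevich, AdEx and quartic neurons.} If the minimizer of the strictly convex function $F$ lies in $[v_r,v_p)$, then $G'(v_r)\le0<G'(v_p)$ at $g=0$. Case (a) therefore holds for every $I>-\min_VF$.

\emph{Leaky neurons.} Let $F=-v/\tau_m$ and $g>0$. Then $G=b(v_\infty-v)$ with $b>0$ and $v_\infty>v_p$. Put $h_\infty=h(v_\infty)$. The function $Z$ is proportional to $e^{b\Theta/\nu}$, and $(h-h_\infty)Z$ is constant. Hence
\[
c_k=\frac{jh_\infty\av Z}{1+2\pi ik\nu/b},\qquad (\kappa-jh)\frac{G'}G=jg-\frac{\kappa-jh_\infty}{v_\infty-v}.
\]
If $0<jh_\infty\le\kappa$, then $\re(1/c_k)\ge1/(\gamma-1)$. So case (b) holds whenever $0<jh_\infty\le\kappa$ and $\mathsf J$ is stable. This includes all small $g>0$, provided that $e_r>v_\infty$ at $g=0$.

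\emph{Izhikevich neurons with a high reset.} Suppose that $e_r>v_p$ and that, at $g=0$, the quadratic $G$ has both roots real and below $v_r$. Then $G'/G$ and $(e_r-v)G'/G$ have negative derivatives on $V$. By \eqref{cos}, $c_1/g$ has a limit with positive real part as $g\downarrow0$, so $\re(1/c_1)\to\infty$. Case (b) therefore holds for all small $g>0$.

\section{Discussion}\label{disc}

Under \eqref{scale}, \eqref{lim} and (H), and outside marginal cases, the stability of the asynchronous state is determined by the mean-field Jacobian and the functions $\Delta_k$. The Jacobian suffices when $\sigma^2\tau_w\to\infty$, which supports the use of a $2\times2$ test in \cite{NLC}. When $\sigma^2\tau_w$ is of order one, Theorem \ref{main}(a) confirms that $w$ stays within $O(\ep)$ of its mean, in the mean square sense. Corollary \ref{fail} shows that this does not justify the closure. The forces that synchronize spikes are themselves of order $\ep$, as large as the term that the closure discards.

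Abbott and van Vreeswijk \cite{AV} derived a characteristic equation for one-dimensional neurons, with modes near the harmonics of the firing rate. Without adaptation, \eqref{two} has this familiar form, in which coupling competes with phase diffusion; see also \cite{SM}. Park and Ermentrout \cite{PE} derived phase equations for slow synapses. Synchronization with adaptation has been studied for deterministic networks and by phase reduction \cite{VH,EPG,Lad}. Here adaptation relaxes on the same time scale on which phases diffuse, so it cannot be eliminated, and it survives in $\cZ_t$ and $\cV$. The reduced growth of $\cV$ under spike-triggered adaptation reflects the interval correlations studied by Schwalger and Lindner \cite{SL}.

Ly and Tranchina \cite{LT} examined failures of moment closure for synaptic conductances. Richardson \cite{Ri} and Augustin et al.\ \cite{Aug} treated slow intrinsic currents through their population means. Pietras, Clusella and Montbri\'o \cite{PCM} emphasized that neuron-specific adaptation promotes synchrony in a way that a global adaptation variable misses. Their exact reduction concerns noiseless heterogeneous neurons whose adaptation is driven by the input. In the present setting the neurons are identical and noisy, and each adapts to its own spikes and voltage.

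The use of Volterra equations to prove stability follows Cormier \cite{Co}. C\'aceres, Ca\~nizo and Ramos-Lora \cite{CCR} give a related criterion for the one-dimensional noisy leaky model. Cormier, L\"ocherbach and Schmutz \cite{CLS} proved a sufficient criterion for escape-noise neurons with synaptic depression, using the regeneration of the voltage at spikes. Adaptation destroys that regeneration. For adapting neurons, Veltz \cite{Ve} proved well-posedness and the existence of stationary laws with escape noise, and Ambrogi, He and Salort \cite{AHS} studied a partially diffusive equation at weak coupling. We know of no earlier proof of an explicit criterion for both stability and instability in the white noise model with adaptation. The contraction argument in Appendix B is that of Hairer, Mattingly and Scheutzow \cite{HMS}; equations \eqref{exact} make its constants uniform in $\ep$.

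Several cases remain open. Theorem \ref{main} does not cover $\sigma^2\ll\ep$, an unbounded voltage domain, or a voltage-dependent adaptation time constant. Nor does it cover fast strong synapses. The simulations in \cite{NLC} use such synapses, so our results do not contradict them. Finally, the theorem does not identify the attractor reached once stability is lost.

\section*{Appendix A: Solutions and Moment Bounds}

Let the input $\bz$ be locally square integrable. Between spikes, the neuron solves a reflected equation with Lipschitz drift and additive noise, which has a unique pathwise solution. Since $\kappa\ge0$, the variable $w$ is bounded below along each path. The voltage drift thus has a locally integrable upper bound, and continuity of $B$ prevents spikes from accumulating. In the same way, \eqref{xeq} and the first equation of \eqref{veq} define $(v,\bx)$ as a nonanticipating functional of its initial value and the path $U$. This functional does not depend on $\chi$ or $\bz$.

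Since $\bX-\bx$ is bounded, \eqref{exact} reads
\[
d\eta=\big[-(1+\chi A)\eta+O(1+|\bz|)\big]dt+A\,dB,\qquad
d\zeta=\big[-\beta\zeta+O(1+|\bz|+|\eta|)\big]dt+jZ\,dB .
\]
Recall that $1+\chi A\ge c$. For $|\bz|\le R$, It\^o's formula for $\eta^4+c'\zeta^4$ with $c'$ small gives the fourth moment bound in Lemma \ref{mix}. For a general input, the inequalities of Doob and Gronwall give
\begin{equation}\label{sup}
\E\sup_{r\le t}|\bx_r|^2\le C_T(1+|\bx_0|^2+\|\bz\|_t^2)\qquad(t\le T).
\end{equation}
Now let $\E|\bx_0|<\infty$. Conditioning on the initial state and using Girsanov's theorem, two inputs in a bounded subset of $L^2(0,T)$ give values of $\E\bx_t$ that differ by at most $C\|\bz-\bz'\|_t$. Picard iteration therefore solves $\bz=\E\bx$ uniquely for a short time. By \eqref{sup} and Gronwall's inequality, the solution is global.

\section*{Appendix B: Mixing Uniformly in $\ep$}

We complete the proof of Lemma \ref{mix}. Primes denote a second copy of the process, and $\beta_0=\min(1,\beta)$. By the moment bound, there is a constant $b>0$ such that $\E|\bx_T|^2\le|\bx_0|^2/2+b$ for all large $T$. Put $Y=|\bx|^2+|\bx'|^2$.

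\emph{Equal voltages.} Suppose that $v_0=v_0'$. If the paths $U$ and $U'$ coincide, then $v=v'$ and $\bx_t-\bx_t'=e^{-\Lambda t}(\bx_0-\bx_0')$. As functionals of the path, the drifts of $U$ and $U'$ therefore differ by the deterministic function $\chi e^{-t}(y_0-y_0')$. By Girsanov's theorem, the total variation distance between their laws is at most that between two unit normal laws whose means differ by $|y_0-y_0'|$.

Under a maximal coupling, $U\ne U'$ thus has probability at most $|\bx_0-\bx_0'|$. Also, $U=U'$ has probability bounded below whenever $|\bx_0-\bx_0'|$ is bounded.

\emph{Meeting.} Run independent copies from points with $Y_0\le8b$. Let $\tau$ be the first time at which $v=v'$, or equivalently $\theta-\theta'\in\mathbb Z$. First take $\chi=0$ and $\bz=0$, so that $U=B$. Then $(\theta-\theta')/\sqrt D$ is a continuous martingale with quadratic variation $\int(Z(v)^2+Z(v')^2)\,dt$. Until time $\tau$ it stays in an interval of length $D^{-1/2}$. Optional stopping, together with \eqref{avg} for $f=Z^2-\av{Z^2}$, gives
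\[
2\av{Z^2}\,\E\tau\le D^{-1}+C\ep\le C .
\]
By this bound and \eqref{sup}, there are $T_1$ and $R_1$ such that the event
\[
\{\tau\le T_1\ \text{ and }\ |\bx|+|\bx'|<R_1\text{ on }[0,\tau]\}
\]
has probability at least $1/2$.

For general $\chi$ and $|\bz|\le R$, the drifts of $U$ and $U'$ are bounded until $|\bx|+|\bx'|$ reaches $R_1$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the same event then has probability at least $c$. After time $\tau$, use the maximal coupling above. For any $T\ge T_1$, with probability at least some $c_1\in(0,1)$,
\[
v_T=v_T'\qquad\text{and}\qquad|\bx_T-\bx_T'|\le R_1e^{-\beta_0(T-T_1)} .
\]

\emph{Contraction.} Fix $T$ so large that the last bound is at most $1/16$, that $e^{-\beta_0T}\le1/8$, and that $\E Y_T\le Y_0/2+2b$. Following \cite{HMS}, put
\[
\mathsf d=\min\{1,\ \mathbf 1_{v\ne v'}+8|\bx-\bx'|\},\qquad \tilde{\mathsf d}=\sqrt{\mathsf d\,(1+aY)},\qquad a=\frac{c_1}{12b}.
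\]
Under any coupling, $(\E\tilde{\mathsf d}_T)^2\le\E\mathsf d_T\,(1+a\E Y_T)$. There are three cases.
\begin{itemize}
\item If $\mathsf d_0<1$, the equal voltage coupling gives $\E\mathsf d_T\le\mathsf d_0/4$. Also $1+a\E Y_T\le2(1+aY_0)$.
\item If $\mathsf d_0=1$ and $Y_0\ge8b$, then $1+a\E Y_T\le\frac{1+6ab}{1+8ab}(1+aY_0)$.
\item If $\mathsf d_0=1$ and $Y_0<8b$, the meeting coupling gives $\E\mathsf d_T\le1-c_1/2$. Also $1+a\E Y_T\le1+c_1/2$.
\end{itemize}
In each case $\E\tilde{\mathsf d}_T\le\vartheta\,\tilde{\mathsf d}_0$, for some $\vartheta<1$ independent of $\ep$. Hence $P_T$ multiplies Lipschitz constants with respect to $\tilde{\mathsf d}$ by at most $\vartheta$. These constants are uniformly bounded on $\mathcal C$. Iterating and using the moment bound, we find $\omega_0>0$, which may be decreased at will, such that
\begin{equation}\label{cauchy}
|P_tf(v,\bx)-P_{t'}f(v',\bx')|\le Ce^{-2\omega_0t}(1+|\bx|+|\bx'|)\qquad(t'\ge t,\ f\in\mathcal C).
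\end{equation}

\emph{The invariant law.} The laws of $(v_t,\bx_t)$ are tight. By \eqref{cauchy}, they converge weakly to a law $\Pi$ that does not depend on the starting point, and $\Pi|\bx|^4\le C$. For bounded Lipschitz $\varphi$, the measures $\E[\varphi(\bx_t);\,v_t\in\cdot\,]$ are Cauchy in total variation, again by \eqref{cauchy}. A partition of unity in $\bx$ and the moment bound then give $P_tf\to\Pi f$ for every $f\in\mathcal C$.

If $f\in\mathcal C$ is bounded, the equal voltage coupling shows that $P_rf$ is a multiple of an element of $\mathcal C$. Thus $\Pi P_rf=\lim_{t\to\infty}P_{t+r}f=\Pi f$, and $\Pi$ is invariant. Uniqueness follows by bounded convergence. Letting $t'\to\infty$ in \eqref{cauchy} completes the proof. \qed

\end{document}
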